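\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Lov\'asz Theta Function of a Random Regular Graph to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banks, Kleinberg and Moore placed $\vartheta(\overline{G_{n,d}})$, for a random $d$-regular graph $G_{n,d}$, in an interval of length one starting at $\kappa_d=1+d/(2\sqrt{d-1})$. We show that it equals $\kappa_d+n^{-2/5+o(1)}$, with matching upper and lower bounds on the correction. The only exception occurs when $d\le14$ and the graph has a very short odd cycle, which then determines $\vartheta$ exactly. For every $d\ge3$ the same exponent governs the Max-Cut semidefinite program. The exponent agrees with a prediction from the physics of vector spin glasses. As a consequence we determine exactly when degree-two sum-of-squares refutes colorings and disassortative partitions, including at the critical point.
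\end{abstract}

\section{Introduction}

A random constraint satisfaction problem can be unsatisfiable long before any known efficient method proves it so. For a given proof system this raises two questions. At what density do refutations appear? And at that density, by how much do they succeed or fail?

We answer both for degree-two sum-of-squares (SOS) proofs on the uniformly random $d$-regular graph $G_{n,d}$, with $d\ge3$ fixed. Banks, Kleinberg and Moore~\cite{BKM} showed that such a proof refutes the $k$-colorability of $G$ exactly when $\vartheta(\overline G)>k$, where $\vartheta$ is the Lov\'asz function. They also considered partitions into $k$ groups with a fraction $\tau/k$ of the edges inside groups, where $\tau<1$, as in the disassortative block model. These can be refuted exactly when a relaxation $\hat\vartheta(\overline G)\le\vartheta(\overline G)$ exceeds $(k-\tau)/(1-\tau)$. Their main theorem says that, with high probability,
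\[
\kappa_d-o(1)\le\vartheta(\overline{G_{n,d}})\le\kappa_d+1+o(1),
\qquad\text{where}\quad \kappa_d=1+\frac{d}{2\sqrt{d-1}} .
\]

\textbf{Main results.} We close this gap and find the exponent of the next term.

\begin{theorem}\label{thm:main}
Fix $d\ge3$ and $\eps>0$, and let $\gamma$ be the length of the shortest odd cycle of $G=G_{n,d}$. The following holds with high probability. If $1+\sec(\pi/\gamma)\le\kappa_d$, then
\[
\kappa_d+n^{-2/5-\eps}\le\vartheta(\overline G)\le\kappa_d+n^{-2/5+\eps}.
\]
Otherwise $\vartheta(\overline G)=1+\sec(\pi/\gamma)$.
\end{theorem}

The second case is impossible for $d\ge15$. It means $\gamma=3$ when $5\le d\le14$, $\gamma\le5$ when $d=4$, and $\gamma\le9$ when $d=3$. The relaxed function is not affected by short cycles.

\begin{theorem}\label{thm:cut}
Fix $d\ge3$ and $\eps>0$. With high probability,
\[
\kappa_d+n^{-2/5-\eps}\le\hat\vartheta(\overline{G_{n,d}})\le\kappa_d+n^{-2/5+\eps}.
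\]
Equivalently, the value per edge of the Goemans--Williamson relaxation of Max-Cut is
\[
\frac12+\frac{\sqrt{d-1}}{d}-n^{-2/5+o(1)} .
\]
\end{theorem}

Hoffman's bound $1+d/|\lambda_{\min}|$ lies within $n^{-2/3+o(1)}$ of $\kappa_d$, on either side with positive probability~\cite{HMY2}. So both semidefinite programs beat the eigenvalue bound by much more than its fluctuations.

\begin{corollary}\label{cor}
Fix $d\ge3$. With high probability, degree-two SOS refutes the $k$-colorability of $G_{n,d}$, for fixed $k\ge3$, if and only if $d\ge4(k-1)^2-1$. With high probability it refutes a partition with fixed parameters $k$ and $\tau<1$ if and only if $(k-\tau)/(1-\tau)\le\kappa_d$, the case of equality included.
\end{corollary}

\textbf{Related work.} The study of $\vartheta$ on random regular graphs goes back to Coja-Oghlan~\cite{CO}. Banks and Trevisan~\cite{BT} extended the bounds of~\cite{BKM} to Erd\H os--R\'enyi graphs. The first-order statement $\hat\vartheta=\kappa_d+o(1)$ follows from work of Montanari and Sen~\cite{MS}, and has been generalized to many two-variable constraint problems~\cite{MOSW}. It already gives the partition part of Corollary~\ref{cor} away from equality. In other directions, \cite{BBKMW} gives evidence that Hoffman's bound is optimal among efficient certificates, \cite{KPX} treats higher-degree SOS for independent sets, and~\cite{PX} finds the leading term of $\vartheta$ for $G(n,1/2)$. None of these determines a second-order term.

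The exponent $2/5$ was predicted for the fully connected spin glass with infinitely many components by Aspelmeier and M.~A. Moore~\cite{AM}; see~\cite{BA} for the Bethe lattice. In our setting their heuristic runs as follows. Using the eigenvectors within $\eta$ of the bottom of the spectrum costs $\eta$. There are about $n\eta^{3/2}$ of them, and restricting to this rank costs $1/(n\eta^{3/2})$. The two costs balance at $\eta=n^{-2/5}$.

Our proofs rely on the local law of Huang and Yau~\cite{HY} and the rigidity theorem of Huang, McKenzie and Yau~\cite{HMY1,HMY2}. We also borrow two techniques from that line of work: local resampling~\cite{BHY}, and expanding the Woodbury formula around the tree~\cite{HMY1}. Lemma~\ref{lem:tail} is a tail version of the second-moment bound in~\cite[Proposition 5.1]{HMY1}. A power of the resolvent is used as a nearly feasible point, for dense matrices, in~\cite{BN}. The main new steps are a repair lemma that enforces every edge constraint at quadratic cost, and the exchangeability argument of Section~\ref{sec:lower}.

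\section{Vector Colorings, Resolvents, and Switchings}

Throughout,
\[
q=d-1,\qquad \rho_d=2\sqrt q/d,\qquad H=A+2\sqrt q\,I,
\]
where $A$ is the adjacency matrix. Constants $C$ do not depend on $n$, and $x\lesssim y$ means $x\le n^{o(1)}y$. We write $\langle\cdot,\cdot\rangle$ for the inner product of vectors or matrices, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Vector colorings}
Let $\rho(G)$ be the largest $\rho$ for which there are unit vectors $v_i$ with $\langle v_i,v_j\rangle=-\rho$ on every edge. Let $\hat\rho(G)$ be the largest $\rho$ for which this holds on average over the edges. The change of variables in~\cite[Section 3]{BKM} gives $\vartheta(\overline G)=1+1/\rho(G)$ and $\hat\vartheta(\overline G)=1+1/\hat\rho(G)$. The Max-Cut relaxation has value $(1+\hat\rho(G))/2$ per edge, and
\begin{equation}\label{eq:energy}
dn\,(\rho_d-\hat\rho(G))=\min\{\langle H,P\rangle: P\succeq0,\ P_{ii}=1\ \text{for all }i\}.
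\end{equation}
An even cycle admits every $\rho\in[0,1]$. An odd cycle of length $\gamma$ admits $\rho\ge0$ exactly when $\rho\le\cos(\pi/\gamma)$.

\subsection{Background on the resolvent}
Let $R=R_z=(H+z)^{-1}$. On the infinite $d$-regular tree, the entry of $R$ between vertices at distance $\ell$ is
\[
g(\ell)=m(-w)^\ell,\qquad\text{where}\quad m=\frac{w}{1-w^2},\quad qw+\frac1w=2\sqrt q+z,\quad |w|<q^{-1/2}.
\]
Note that $w=q^{-1/2}+O(|z|^{1/2})$. Let $\mu$ be the Kesten--McKay law on $[-2\sqrt q,2\sqrt q]$. Its density vanishes like a square root at both ends.

In the next theorem, (a) is~\cite[Theorem 1.1]{HMY2}. Parts (b) and (c) come from~\cite[Theorem 4.2]{HY}, which is restated in~\cite[Proposition 2.2 and Theorem 2.4]{HMY1}.

\begin{theorem}[Huang--Yau; Huang--McKenzie--Yau]\label{thm:input}
Fix $d\ge3$ and a small $\eps>0$. For large $n$, with probability at least $1-n^{-1+\eps}$:
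\begin{enumerate}
\item[(a)] For $2\le k\le n$, the $k$th largest eigenvalue of $A$ is within $n^{-2/3+\eps}\min(k,n+1-k)^{-1/3}$ of the point to the right of which $\mu$ has mass $(k-\frac12)/n$.
\item[(b)] All entries of all unit eigenvectors have absolute value at most $n^{-1/2+\eps}$.
\item[(c)] $R_{xy}=g(\dist(x,y))+o(1)$, uniformly over imaginary $z$ with $n^{-1/2}\le|z|\le n^{-1/3}$ and over all $x,y$ such that the vertices within distance $r=\eps\log_qn$ of $\{x,y\}$ induce a forest.
\end{enumerate}
\end{theorem}

Let the $\eps$ of this theorem tend to zero slowly, and call the resulting event $\cG$. Then $\Pr[\cG^c]\lesssim1/n$, $r\to\infty$ and $q^r=n^{o(1)}$. Random variables built from $R$ are set to zero off $\cG$. From now on,
\[
n^{-1/2}\le\eta\le n^{-1/3},\qquad |z-\eta|\le\eta/2,\qquad \Psi=\Psi(\eta)=n^{-1/2}\eta^{-1/4}.
\]
The $k$th smallest quantile for $H$ has order $(k/n)^{2/3}$. Summing over eigenvalues, (a) and (b) show that on $\cG$ we have $H\succeq-\eta/4$ and
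\begin{gather}
\left|\tfrac1n\tr R-m\right|\lesssim\frac1{n\eta},\qquad \tr|R|\le Cn,\qquad \tr|R|^p\le Cn\eta^{3/2-p}\quad(p=2,3,4),\label{eq:traces}\\
|R_{xy}|\lesssim1,\qquad \|Re_x\|^2\lesssim\eta^{-1/2}.\label{eq:entries}
\end{gather}
In the same way, the entries of $R_z-R_{\mathrm i\eta}$ are $\lesssim\sqrt\eta$. So (c) holds at $z$ too.

Call a random variable $Y$ \emph{$\Psi$-small} if, for every fixed $\eps>0$,
\[
\E\big[|Y|^2;\ |Y|>n^\eps\Psi\big]\lesssim1/n .
\]
This implies $\E|Y|^2\lesssim\Psi^2$. A variable bounded by the sum of the absolute values of boundedly many $\Psi$-small variables is $\Psi$-small. Define
\[
\zeta(o)=\zeta_z(o)=\max_{x:\,\dist(o,x)\le2}|R_{ox}-g(\dist(o,x))| .
\]

\begin{lemma}\label{lem:tail}
If $o$ and $x$ are independent uniform vertices of $G_{n,d}$, then $R_{ox}$ and $\zeta(o)$ are $\Psi$-small, uniformly in $z$.
\end{lemma}

The proof is in the Appendix. Let $g_p(\ell)$ be the entry of $R_\eta^p$ at distance $\ell$ on the tree, so that $g_p(0)=\Theta(\eta^{3/2-p})$ for $p\ge2$. For $\dist(o,x)\le2$, Cauchy's formula gives
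\begin{equation}\label{eq:cauchy}
\big|(R_\eta^p)_{ox}-g_p(\dist(o,x))\big|\le(2/\eta)^{p-1}\operatorname*{avg}_{|z-\eta|=\eta/2}\zeta_z(o).
\end{equation}

\subsection{Switchings}
An \emph{arc} is an ordered pair $a=(i,j)$ of adjacent vertices, and $\bar a=(j,i)$. For arcs $a=(i,j)$ and $b$, put
\[
h_a=e_i+we_j,\qquad y_a=Rh_a/w,\qquad \tilde y_a=y_a-e_i,\qquad Y_{ab}=h_b^T\tilde y_a .
\]
On the tree, $\tilde y_a$ vanishes at $i$ and everywhere on $j$'s side of the edge. In particular $|\tilde y_a(i)|+|\tilde y_a(j)|\le C(\zeta(i)+\zeta(j))$ on any graph.

Let $G'$ be a second graph on the same vertices. Mark its quantities with primes, and let $\Delta=A'-A$. Say that an arc $a'=(i,j')$ of $G'$ \emph{replaces} the arc $a=(i,j)$ of $G$ if $\Delta e_i=e_{j'}-e_j$.

\begin{lemma}\label{lem:switch}
If $a'$ replaces $a$ and $b'$ replaces $b$, then
\[
y'_{a'}=y_a-R'\Delta\tilde y_a,\qquad Y'_{a'b'}=Y_{ab}-w\,(\tilde y'_{b'})^T\Delta\tilde y_a .
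\]
\end{lemma}
\begin{proof}
Since $h_{a'}=h_a+w\Delta e_i$, we have $(H'+z)y_a=h_{a'}/w+\Delta\tilde y_a$. This gives the first identity. Subtract $e_i$ from it and multiply by $h_{b'}^T$. Then use $h_{b'}^TR'=w(y'_{b'})^T$ and $h_{b'}=h_b+w\Delta e_k$, where $k$ is the first vertex of $b$.
\end{proof}

\subsection{Upper and lower bounds}
The next two sections prove the following, for $G=G_{n,d}$ and fixed $0<\eps\le1/10$.

\begin{theorem}\label{thm:upper}
With high probability $\hat\rho(G)\ge\rho_d-n^{-2/5+\eps}$, and
\[
\rho(G)\ge\begin{cases}\rho_d-n^{-2/5+\eps}&\text{if }\cos(\pi/\gamma)\ge\rho_d,\\ \cos(\pi/\gamma)&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
With high probability $\hat\rho(G)<\rho_d-n^{-2/5-\eps}/d$.
\end{theorem}

Since $\rho(G)\le\min(\hat\rho(G),\cos(\pi/\gamma))$ and $\eps$ is arbitrary, Theorems~\ref{thm:main} and~\ref{thm:cut} follow. For Corollary~\ref{cor}, note also that $1+\sec(\pi/\gamma)\le3$ and $4(\kappa_d-1)^2=d+1+1/(d-1)$.

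\section{Constructing a Vector Coloring with the Resolvent}

We prove Theorem~\ref{thm:upper} by building an approximate solution and then repairing it.

\subsection{Repair at quadratic cost}
The \emph{star} of a matrix $X$ at $i$ is its principal submatrix on $i$ and the neighbors of $i$. The \emph{ideal star} has $1$ on the diagonal, $-\rho_d$ between the center and a leaf, and $(3d-4)/(dq)\in(0,1)$ between distinct leaves. Its block on the leaves is positive definite, and it annihilates $(2\sqrt q,1,\dots,1)$. Hence it is positive semidefinite. The \emph{defect} $\chi_i=\chi_i(X)$ is the largest entrywise distance between the star at $i$ and the ideal star.

\begin{lemma}\label{lem:repair}
For each $d\ge3$ and $\lambda>0$ there are $\chi_0,C>0$ with the following property. Let $G$ be $d$-regular, and let $F$ be a set of at most $n/2$ vertices such that the Laplacian of $G-F$ has second smallest eigenvalue at least $\lambda$. Let $X\succeq0$ satisfy $\chi_i\le\chi_0$ for $i\notin F$, and $X_{ii}=1$ and $X_{ij}=-\rho_d$ for $i\in F$, $j\sim i$. Then $\rho(G)\ge\rho_d-\beta$, where
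\[
\beta=\frac Cn\Big(|\langle H,X\rangle|+\langle H^2,X\rangle+\sum_{i\notin F}\chi_i^2\Big).
\]
\end{lemma}

\begin{proof}
The restrictions of positive semidefinite matrices to the diagonal and the edges form a closed convex cone. Its dual consists of the matrices $\Omega\succeq0$ supported there. It suffices to show that $(1+\beta)I-\rho_dA$ is in the cone, that is,
\[
\langle\Omega,I-\rho_dA\rangle\ge-\beta\tr\Omega
\]
for each such $\Omega$. By continuity assume $\omega_i=\Omega_{ii}>0$, and let $\omega$ be the diagonal part of $\Omega$. The matrix $\omega^{-1/2}\Omega\omega^{-1/2}$ has at most $d+1$ nonzero entries per row, all in $[-1,1]$. Its eigenvalues therefore lie in $[0,d+1]$, so
\begin{equation}\label{eq:coercive}
\Omega\succeq\Omega\omega^{-1}\Omega/(d+1).
\end{equation}
For $i\notin F$ and $j\sim i$, define $x_{ij}$ and $\mathcal Q$ by
\[
\Omega_{ij}=\frac{\omega_i}{2\sqrt q}+\sqrt{\omega_i}\,x_{ij},\qquad \mathcal Q=\sum_{i\notin F}\sum_{j\sim i}x_{ij}^2 .
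\]
Write $X=VV^T$, where $V$ has rows $v_i$. For $i\notin F$, row $i$ of $\omega^{-1/2}\Omega V$ is $\frac{\sqrt{\omega_i}}{2\sqrt q}(HV)_i+\sum_jx_{ij}v_j$. If $\chi_0$ is small, the Gram matrix of $\{v_j:j\sim i\}$ is uniformly positive definite. So~\eqref{eq:coercive} gives, for some $c=c(d)>0$,
\[
\langle\Omega,X\rangle\ge2c\mathcal Q-\sum_{i\notin F}\omega_i\|(HV)_i\|^2 .
\]
Let $N$ be the restriction of $X-(I-\rho_dA)$ to the diagonal and the edges. Its rows in $F$ vanish, and $2\sqrt qN_{ii}+\sum_{j\sim i}N_{ij}=(HX)_{ii}$. Hence
\[
\langle\Omega,N\rangle=\sum_{i\notin F}\Big(\frac{\omega_i(HX)_{ii}}{2\sqrt q}+\sqrt{\omega_i}\sum_{j\sim i}x_{ij}N_{ij}\Big)
\le c\mathcal Q+\sum_{i\notin F}\omega_i\Big(\frac{(HX)_{ii}}{2\sqrt q}+C\chi_i^2\Big).
\]
Subtracting,
\[
\langle\Omega,I-\rho_dA\rangle\ge c\mathcal Q-\sum_{i\notin F}\omega_ib_i,
\qquad b_i=\frac{(HX)_{ii}}{2\sqrt q}+\|(HV)_i\|^2+C\chi_i^2 .
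\]
The first two terms of $b_i$ are linear in the star at $i$ and vanish on the ideal star. Thus $|b_i|\le C\chi_i$.

On an edge of $G-F$, the equation $\Omega_{ij}=\Omega_{ji}$ gives $|\sqrt{\omega_i}-\sqrt{\omega_j}|\le2\sqrt q(|x_{ij}|+|x_{ji}|)$. Write $\sqrt{\omega_i}=s+f_i$, where $s$ is the mean over $i\notin F$. The spectral gap gives $\sum f_i^2\le C\mathcal Q$. Summing over $i\notin F$,
\[
\sum\omega_ib_i=s^2\sum b_i+2s\sum f_ib_i+\sum f_i^2b_i
\le s^2\sum(b_i+Cb_i^2)+(c/2+C\chi_0)\mathcal Q .
\]
Choose $\chi_0$ so that $C\chi_0\le c/2$. The lemma follows, because $s^2\le2\tr\Omega/n$ and $(HX)_{ii}=0$ on $F$.
\end{proof}

\subsection{A global and a local approximation}
Suppose $f\ge0$ and $\int f\,d\mu=1$. On the tree, the entries of $f(A)$ at distances $0,1,2$ are $1$, $\int(x/d)f\,d\mu$ and $\int\frac{x^2-d}{dq}f\,d\mu$. So its defect is at most $C\int(x+2\sqrt q)f\,d\mu$.

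Take $\eta=n^{-2/5}$, so that $\Psi=\eta$, and put
\[
X^{\rm glob}=R_\eta^3/g_3(0).
\]
On the tree its defect is $O(g_2(0)/g_3(0))=O(\eta)$. The expected number of triangles in $G$ is bounded. So~\eqref{eq:cauchy} and Lemma~\ref{lem:tail} give $\E[\chi_o^2;\cG]\lesssim\Psi^2/\eta=\eta$ for a uniform vertex $o$. Put $n_0=n^{1+\eps/2}\eta$. By Markov's inequality and~\eqref{eq:traces}, with high probability
\begin{equation}\label{eq:glob}
\sum_i\chi_i(X^{\rm glob})^2\le n_0,\qquad \langle H+\eta,X^{\rm glob}\rangle\le n_0 .
\end{equation}
Write $X^{\rm glob}=VV^T$ and normalize the rows of $V$ to get $\tilde V$. Then $\|\tilde V-V\|_F^2\le n_0$, so $\|(H+\eta)^{1/2}\tilde V\|_F^2\le Cn_0$. By~\eqref{eq:energy}, this proves the bound on $\hat\rho(G)$.

For $\rho(G)$ we need small defects everywhere outside a suitable set $F$. Fix a small $\alpha=\alpha(d)>0$. Choose a polynomial $p$ such that $p^2\mu$ is a probability measure concentrated near $-2\sqrt q$, and let $X^{\rm loc}=p(A)^2$. We can arrange that, for some constant $r_0\ge4$, we have $\chi_i(X^{\rm loc})\le\alpha$ whenever the ball of radius $r_0$ about $i$ is a tree.

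Let $F$ be the set of vertices on cycles of length at most $2r_0+1$, and let $U_0$ be its $r_0$-neighborhood. Then $\chi_i(X^{\rm loc})\le\alpha$ off $U_0$. With high probability $|F|\le\log n$ and, for any fixed radius, each component of the neighborhood of $F$ of that radius has exactly one cycle~\cite{Wo}.

We claim that $G-F$ has a spectral gap depending only on $d$. By Theorem~\ref{thm:input}(a), $G$ has edge expansion at least some $h=h(d)>0$. Let $S$ be a set of at most $n/2$ vertices of $G-F$, with $b$ boundary edges in $G-F$. The edges from $F$ to $S$ extend away from $F$ to disjoint paths of $G-F$, each with $\lceil2/h\rceil$ vertices. Each path lies in $S$ or contains a boundary edge, so there are at most $h|S|/2+b$ of them. Hence $h|S|\le2b+h|S|/2$. Cheeger's inequality proves the claim. In particular the constant $\chi_0$ of Lemma~\ref{lem:repair} does not depend on $\alpha$.

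\subsection{Gluing}
We use a standard quadratic partition of unity. Given $X^{\rm in},X^{\rm out}\succeq0$ and a vertex set $U$, define their \emph{gluing along $U$} by
\[
X_{ij}=\cos\theta_i\cos\theta_j\,X^{\rm in}_{ij}+\sin\theta_i\sin\theta_j\,X^{\rm out}_{ij},
\qquad\theta_i=\frac\pi2\min\{1,\alpha(\dist(i,U)-1)_+\}.
\]
Then $X\succeq0$. Its stars are those of $X^{\rm in}$ on $U$, and those of $X^{\rm out}$ at distance more than $2+1/\alpha$ from $U$. Elsewhere its star is within $O(\alpha)$ of a convex combination of the two, provided their entries are bounded. We only need $X^{\rm in}$ within distance $3+1/\alpha$ of $U$.

\emph{Case 1: $\cos(\pi/\gamma)\ge\rho_d$.} Give each cycle in $F$ unit vectors with inner product $-\rho_d$ along its edges. Give each other neighbor of a cycle vertex $i$ a unit vector whose inner product with $v_i$ is $-\rho_d$. Continue outward along the attached trees. Once a vertex and its parent have vectors, we can give vectors to its children so that its star is ideal.

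Glue this Gram matrix, as $X^{\rm in}$, to $X^{\rm loc}$ along $U_0$. Then glue the result, as $X^{\rm in}$, to $X^{\rm glob}$ along
\[
U=F\cup\{i:\chi_i(X^{\rm glob})>\alpha\}.
\]
The final matrix $X$ is exact on $F$ and has defect $O(\alpha)\le\chi_0$ elsewhere. By~\eqref{eq:glob}, $|U|=O(n_0)$, so only $O(n_0)$ stars of $X$ differ from those of $X^{\rm glob}$. Each of these changes $((H+\eta)X)_{ii}$ by $O(1+\chi_i(X^{\rm glob})^2)$. Thus $\sum_{i\notin F}\chi_i(X)^2$ and $\langle H+\eta,X\rangle$ are $O(n_0)$. Since $H\succeq-\eta/4$, both $|H|$ and $H^2$ are at most $C(H+\eta)$. Lemma~\ref{lem:repair} now gives $\rho(G)\ge\rho_d-O(n_0/n)$, as required.

\emph{Case 2: $\rho=\cos(\pi/\gamma)<\rho_d$.} Here $\gamma\le9$, so $1-\rho/\rho_d$ is at least a positive constant depending on $d$. Give the cycles in $F$ unit vectors with inner product $-\rho$ along their edges. Give each other neighbor $j$ of a cycle vertex $i$ the vector $v_j=-\rho v_i+\sqrt{\rho-\rho^2}\,e$, where $e$ is a unit vector orthogonal to $v_i$. Give the descendants of $j$ the vectors $\pm v_j$, with signs alternating by level.

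Glue this to $(\rho/\rho_d)X^{\rm loc}$ along $U_0$. The vertices of $F$ and the edges touching them are exact. Every other edge has entry $-\rho+O(\alpha)$, and every other diagonal entry is at most $\rho/\rho_d+O(\alpha)$. Correct each edge $ij$ by adding a nonnegative $O(\alpha)$ multiple of $(e_i\pm e_j)(e_i\pm e_j)^T$. For small $\alpha$ the diagonal stays at most $1$, and we raise it to $1$. Hence $\rho(G)\ge\rho$, which completes the proof of Theorem~\ref{thm:upper}.

\section{Ruling Out Better Solutions with Exchangeable Pairs}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Set
\[
\eta=n^{-2/5},\qquad\delta=n^{-2/5-\eps},\qquad\sigma=\sqrt\delta,\qquad t=\delta/\sqrt\eta\le\sigma .
\]
Let $\mathcal B$ be the event that the minimum in~\eqref{eq:energy} is at most $n\delta$. We must show that $\Pr[\mathcal B]\to0$.

We will compute how the value of a regularized dual program changes when two edges are switched. Keeping the old dual solution only bounds this change from one side. But the change has mean zero, which forces the bound to be nearly exact. On $\mathcal B$, the resulting formula turns out to be incompatible with the symmetry of the switching.

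\subsection{A regularized dual}
Let $\cG_1$ be the event that $\cG$ holds and $\sum_i|(R_\eta^2)_{ii}-g_2(0)|\le n^{1+\eps/2}$. By~\eqref{eq:cauchy} and Lemma~\ref{lem:tail}, this sum divided by $n$ is at most $2n^{\eps/4}$ plus a nonnegative variable of mean $\lesssim1/(n\eta^2)=\sqrt\eta$. Hence
\begin{equation}\label{eq:G1}
\Pr[\cG_1^c]\lesssim\sqrt\eta .
\end{equation}
For $G\in\cG_1$, minimize
\[
J_G(D)=t\tr(H+D)^{-1}+\frac12\|D\|_F^2+\frac{n\delta}2s^2,\qquad\text{where}\quad s=2+\frac{\tr D}{n\delta},
\]
over diagonal $D$ with $|D_{ii}|\le\sigma$ and $H+D\succ0$. The point $\delta I$ is feasible. The function is strictly convex, and it blows up as $H+D$ becomes singular. So there is a unique minimizer, which we call $D$ from now on. Write $J^*(G)$ for the minimum, and
\[
\Omega=H+D,\qquad V=\sqrt t\,\Omega^{-1},\qquad X=V^2,\qquad W=R_\eta DR_\eta .
\]
Since $\partial J_G/\partial D_{ii}=D_{ii}+s-X_{ii}$, the entry $D_{ii}$ is $X_{ii}-s$ clipped to $[-\sigma,\sigma]$. On $\mathcal B$, pairing $\Omega$ with the optimal $P$ in~\eqref{eq:energy} gives $n\delta+\tr D\ge0$. Thus
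\begin{equation}\label{eq:s}
s\ge1\quad\text{on }\mathcal B\cap\cG_1 .
\end{equation}

\begin{lemma}\label{lem:apriori}
The following hold on $\cG_1$.
\begin{enumerate}
\item[(a)] $|s|\le C$, $|\tr W|\le Cn\sqrt\eta$, and $\Omega^{-1}=R_\eta-W+Q$ with $Q\succeq0$ and $\tr Q\le Cn\sqrt\eta$.
\item[(b)] $\sum_i|X_{ii}-s|\le Cn\sigma$, and $U=V-\sqrt tR_\delta$ satisfies $\langle H+\delta,U^2\rangle\le Cn\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For positive definite $M$ and $N$,
\begin{equation}\label{eq:bregman}
M^{-1}=N^{-1}-N^{-1}(M-N)N^{-1}+(M^{-1}-N^{-1})M(M^{-1}-N^{-1}).
\end{equation}
Taking $M=\Omega$ and $N=H+\eta$ gives $Q\succeq\eta R_\eta^2\succeq0$. By the definition of $\cG_1$,
\[
|\tr W|\le g_2(0)|\tr D|+\sigma n^{1+\eps/2}\le Cn\sqrt\eta\,(1+|s|).
\]
By~\eqref{eq:traces}, $\tr R_\delta-\tr R_\eta=O(n\sqrt\eta)$. Since $t\sqrt\eta=\delta$, we get
\begin{equation}\label{eq:trace}
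t\tr\Omega^{-1}=t\tr R_\delta+t\tr Q+O(n\delta(1+|s|)).
\end{equation}
Now $J_G(D)\le J_G(\delta I)=t\tr R_\delta+O(n\delta)$, so $t\tr Q+n\delta s^2/2\le Cn\delta(1+|s|)$. This proves (a).

Next take $M=H+\delta$ and $N=\Omega$ in~\eqref{eq:bregman}. Multiplying the trace by $t$ and using~\eqref{eq:trace},
\[
\langle D,X\rangle-\delta\tr X+\langle H+\delta,U^2\rangle=t(\tr R_\delta-\tr\Omega^{-1})\le Cn\delta .
\]
Let $\Sigma=\sum_i|X_{ii}-s|$. The clipping formula gives $D_{ii}(X_{ii}-s)\ge\sigma|X_{ii}-s|-\sigma^2$. Also $|s\tr D|\le Cn\delta$, so $\langle D,X\rangle\ge\sigma\Sigma-Cn\delta$. Finally $\tr X\le Cn+\Sigma$. Thus $(\sigma-\delta)\Sigma+\langle H+\delta,U^2\rangle\le Cn\delta$, which proves (b).
\end{proof}

The trivial bound on the entries of $W$ is $n^{o(1)}\sigma/\sqrt\eta$, which is too weak for us. The next lemma, proved in the Appendix, shows that there is cancellation even though $D$ depends on the graph.

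\begin{lemma}\label{lem:W}
Let $o$ and $x$ be independent uniform vertices. Then
\[
\E\big[|W_{ox}|;\cG_1\big]\le C\sigma,\qquad \E\Big[\max_{v:\,\dist(o,v)\le1}|W_{ov}|;\cG_1\Big]\lesssim\sqrt\eta .
\]
\end{lemma}

For the rest of this section, $R,w,m,h_a$ and $Y_{ab}$ are taken at $z=\delta$, and $\Psi=\Psi(\delta)$. For an arc $a=(i,j)$, define
\[
f_a=\begin{cases}Vh_a&\text{if $G\in\cG_1$ and $X_{ii},X_{jj}\le s+1$},\\0&\text{otherwise,}\end{cases}
\qquad\xi_a=\langle f_a,f_{\bar a}\rangle .
\]
Note that $\|f_a\|\le C$. Write $\E_a$ for the average over the arcs of a fixed graph.

\begin{lemma}\label{lem:f}
The following hold on $\cG_1$.
\begin{enumerate}
\item[(a)] $\|\E_af_a\|\le C\sigma$.
\item[(b)] $\sum_i\big|\sum_{j\sim i}\xi_{(i,j)}\big|\le Cn\sigma$.
\item[(c)] If $\mathcal B$ also holds, then $\|R^{1/2}\,\E_a[h_af_a^T]\|_F^2\ge1/(Cn\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
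If $f_a\ne Vh_a$, then $1+\|Vh_a\|^2\le C(|X_{ii}-s|+|X_{jj}-s|)$. By Lemma~\ref{lem:apriori}(b),
\begin{equation}\label{eq:trunc}
\E_a\big[\|f_a-Vh_a\|+\|f_a-Vh_a\|^2\big]\le C\sigma .
\end{equation}
The arcs $a$ and $\bar a$ are truncated together. So in (a) and (b) we may replace $f_a$ by $Vh_a$.

(a) We have $\E_aVh_a=(1+w)V\mathbf1/n$. The vector $\mathbf1$ is an eigenvector of $H+\delta\succeq0$ with eigenvalue at least $d$. Hence $\|U\mathbf1\|^2\le Cn^2\delta$ and $\|R\mathbf1\|\le\sqrt n$, which suffices.

(b) We have $h_a^TXh_{\bar a}=w(X_{ii}+X_{jj})+(1+w^2)X_{ij}$. From $\Omega X=t\Omega^{-1}$,
\[
\sum_{j\sim i}X_{ij}=t(\Omega^{-1})_{ii}-(2\sqrt q+D_{ii})X_{ii}.
\]
Since $\tr\Omega^{-1}\le Cn$, it follows that $\sum_{j\sim i}h_a^TXh_{\bar a}=ds(2w-(1+w^2)\rho_d)$, up to errors whose absolute values sum over $i$ to $O(n\sigma)$. The main term vanishes at $w=q^{-1/2}$, so it is $O(\sigma)$.

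(c) By~\eqref{eq:s}, $\|V\|_F^2=\tr X\ge n-o(n)$. Let $\Pi$ project onto the eigenvectors of $H+\delta$ with eigenvalue at most $C_1\delta$. Then $\|(I-\Pi)U\|_F^2\le Cn/C_1$, and $t\|R\|_F^2\le Cn\sqrt{\delta/\eta}=o(n)$. So $\|\Pi V\|_F^2\ge n/2$ for a large constant $C_1$.

The matrix with columns $h_a$ has bounded operator norm. By~\eqref{eq:trunc}, $n\E_a[h_af_a^T]$ is therefore within $C\sqrt{n\sigma}$ in Frobenius norm of
\[
n\E_a[h_ah_a^T]\,V=(1+w^2+2wA/d)\,V .
\]
The factor in parentheses is at least $(1-w)^2I$ and commutes with $\Pi$. Hence $\|\Pi\,\E_a[h_af_a^T]\|_F^2\ge1/(Cn)$. Finally, $R\succeq\Pi/(C_1\delta)$.
\end{proof}

\subsection{The effect of one switching}
Let $a=(i,j)$ and $c=(k,l)$ be independent uniform arcs of $G$, and let $S=\{i,j,k,l\}$. With probability $1-O(1/n)$ these four vertices are distinct and span only the edges $ij$ and $kl$. In that case form $G'$ by replacing these edges with $ik$ and $jl$. The map
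\begin{equation}\label{eq:involution}
\big(G,(i,j),(k,l)\big)\mapsto\big(G',(i,k),(j,l)\big)
\end{equation}
is a measure-preserving involution on such triples. Define
\[
\Lambda=\langle f_a,f_c\rangle+\langle f_{\bar a},f_{\bar c}\rangle-\xi_a-\xi_c ,
\]
and fix a constant $C_2\ge\sup|\Lambda|$. If $G'$ is defined and both graphs are in $\cG_1$, let $Z$ be $\frac w{2m}(J^*(G)-J^*(G'))$ clipped to $[-C_2,C_2]$. Otherwise let $Z=0$. The involution changes the sign of $Z$.

\begin{lemma}\label{lem:Z}
$\E|Z-\Lambda|\lesssim\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $M$ and $M'$ be the $4\times4$ adjacency matrices of the old and new matchings on $S$, so that $\Delta=M'-M$. Let $\Phi$ be the principal submatrix of $\Omega^{-1}$ on $S$, and let
\[
\Phi_0=m(I-wM)=(w^{-1}I+M)^{-1}.
\]
Use the decomposition $\Omega^{-1}=R_\eta-W+Q$. Lemma~\ref{lem:tail} controls $R_\eta$, whose tree values are within $O(\sqrt\eta)$ of $\Phi_0$. Lemma~\ref{lem:W} controls $W$, and $|Q_{xy}|\le Q_{xx}+Q_{yy}$. So $\|\Phi-\Phi_0\|$, set to zero where it is undefined, has mean $\lesssim\sqrt\eta$.

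Fix a small constant $c_0$. By~\eqref{eq:G1}, Lemma~\ref{lem:apriori}(b) and Markov's inequality, the following all hold outside an event of probability $\lesssim\sqrt\eta$: $G'$ is defined, both graphs are in $\cG_1$, $X_{xx}\le s+1$ on $S$, and $\|\Phi-\Phi_0\|\le c_0$. Assume that they do.

The Schur complement of $\Omega+\Delta$ onto $S$ is $\Phi^{-1}+\Delta$, which is close to $w^{-1}I+M'\succ0$. So $D$ is feasible for $G'$. By the Woodbury formula,
\[
(\Omega+\Delta)^{-1}=\Omega^{-1}-\Omega^{-1}T(\Phi)\Omega^{-1},\qquad
T(\Phi)=\Phi^{-1}\big(\Phi-(\Phi^{-1}+\Delta)^{-1}\big)\Phi^{-1},
\]
where $T(\Phi)$ is padded with zeros. Therefore
\[
J^*(G)-J^*(G')\ge J_G(D)-J_{G'}(D)=\langle T(\Phi),X\rangle .
\]
The function $T$ is Lipschitz near $\Phi_0$. Since $(\Phi_0^{-1}+\Delta)^{-1}=m(I-wM')$,
\[
T(\Phi_0)=\frac mw(I+wM)\,\Delta\,(I+wM).
\]
The columns of $I+wM$ are $h_a,h_{\bar a},h_c,h_{\bar c}$, so $\langle T(\Phi_0),X\rangle=(2m/w)\Lambda$. It follows that $Z\ge\Lambda-C\|\Phi-\Phi_0\|$.

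As $Z$ and $\Lambda$ are bounded, we conclude that $\E(\Lambda-Z)_+\lesssim\sqrt\eta$. Moreover $\E Z=0$ by antisymmetry, and $|\E\Lambda|\le C\sigma$ by Lemma~\ref{lem:f}(a,b). Now use $|Z-\Lambda|=2(\Lambda-Z)_++Z-\Lambda$.
\end{proof}

\subsection{Three test functions}
Write $x\approx y$ if $|x-y|\lesssim\sqrt\eta\,\Psi$. Suppose $|\Xi|\le C$, $\E|\Xi|\lesssim\sqrt\eta$, and $\psi$ is $\Psi$-small. Splitting at $|\psi|=n^{\eps'}\Psi$ for arbitrarily small $\eps'$ gives
\begin{equation}\label{eq:holder}
\E|\Xi\psi|\lesssim\sqrt\eta\,\Psi+\frac1{n\Psi}\le2\sqrt\eta\,\Psi .
\end{equation}
By Lemma~\ref{lem:Z}, $\E[Z\psi]\approx\E[\Lambda\psi]$ for every $\Psi$-small $\psi$.

Suppose in addition that $\psi=\psi(G,a)$ does not depend on $c$. Lemma~\ref{lem:f}(a,b) gives $\E[\Lambda\mid G,a]=-\xi_a+O(\sigma)$. With $a'=(i,k)$, the involution~\eqref{eq:involution} then yields
\begin{equation}\label{eq:test}
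\E[\xi_a\psi(G,a)]\approx-\E[Z\psi(G,a)]=\E[Z\psi(G',a')].
\end{equation}
The arc $a'$ replaces $a$, and $\overline{a'}$ replaces $c$. By Lemma~\ref{lem:tail}, the entries of $\tilde y_a$ and $\tilde y_{\bar a}$ on $S$ are $\Psi$-small. By the involution, so are those of $\tilde y'_{a'}$ and $\tilde y'_{\overline{a'}}$. Lemma~\ref{lem:switch} and Cauchy--Schwarz show that, where $Z\ne0$,
\[
Y'_{a'a'}=Y_{aa}\qquad\text{and}\qquad Y'_{a'\overline{a'}}=h_a^TRh_c/w,
\]
up to errors whose mean absolute value is $\lesssim\Psi^2\le\sqrt\eta\,\Psi$.

\emph{First}, take $\psi=Y_{aa}$. The equality in~\eqref{eq:test} gives $\E[ZY_{aa}]\approx-\E[ZY_{aa}]$. So $\E[\xi_aY_{aa}]\approx0$. Since $\xi_a=\xi_{\bar a}$, also $\E[\xi_aY_{\bar a\bar a}]\approx0$.

\emph{Second}, consider $R_{ii}-m$, which depends on $a$ only through $i$. Lemma~\ref{lem:f}(b) and~\eqref{eq:holder}, with $\Xi=\E[\xi_a\mid G,i]$, give $\E[\xi_a(R_{ii}-m)]\approx0$. Substituting $e_i=(h_a-wh_{\bar a})/(1-w^2)$ shows that
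\[
R_{ii}-m=\frac{w}{(1-w^2)^2}\big(Y_{aa}-2wY_{a\bar a}+w^2Y_{\bar a\bar a}\big).
\]
Together with the first test, this gives $\E[\xi_aY_{a\bar a}]\approx0$.

\emph{Third}, take $\psi=Y_{a\bar a}$ in~\eqref{eq:test}. We obtain
\[
0\approx\E[Z\,h_a^TRh_c]\approx\E[\Lambda\,h_a^TRh_c].
\]
The terms $\xi_a$ and $\xi_c$ of $\Lambda$ contribute $O(1/n)$, because $\E_ch_c=(1+w)\mathbf1/n$. Given $G$, the other two terms contribute
\[
\big\|R^{1/2}\,\E_a[h_af_a^T]\big\|_F^2+\big\|R^{1/2}\,\E_a[h_af_{\bar a}^T]\big\|_F^2 .
\]
This is nonnegative, and by Lemma~\ref{lem:f}(c) it is at least $1/(Cn\delta)$ on $\mathcal B\cap\cG_1$. Hence
\[
\Pr[\mathcal B\cap\cG_1]\lesssim n\delta\sqrt\eta\,\Psi=n^{1/2}\delta^{3/4}\eta^{1/2}=n^{-3\eps/4}.
\]
With~\eqref{eq:G1}, this proves Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}
\bibitem{AM} T. Aspelmeier and M. A. Moore. Generalized Bose--Einstein phase transition in large-$m$ component spin glasses. arXiv:cond-mat/0310531.
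\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BBKMW} A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.
\bibitem{BKM} J. Banks, R. Kleinberg and C. Moore. The Lov\'asz theta function for random regular graphs and community detection in the hard regime. arXiv:1705.01194.
\bibitem{BT} J. Banks and L. Trevisan. Vector colorings of random, Ramanujan, and large-girth irregular graphs. arXiv:1907.02539.
\bibitem{BHY} R. Bauerschmidt, J. Huang and H.-T. Yau. Local Kesten--McKay law for random regular graphs. arXiv:1609.09052.
\bibitem{BN} A. Bhardwaj and V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.
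\bibitem{BA} A. Braun and T. Aspelmeier. The $m$-component spin glass on a Bethe lattice. arXiv:cond-mat/0605465.
\bibitem{Bu} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{CO} A. Coja-Oghlan. The Lov\'asz number of random graphs. arXiv:math/0306266.
\bibitem{HMY1} J. Huang, T. McKenzie and H.-T. Yau. Optimal eigenvalue rigidity of random regular graphs. arXiv:2405.12161.
\bibitem{HMY2} J. Huang, T. McKenzie and H.-T. Yau. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.
\bibitem{HY} J. Huang and H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. \emph{Comm. Pure Appl. Math.} 77, 2024.
\bibitem{KPX} P. Kothari, A. Potechin and J. Xu. Sum-of-squares lower bounds for independent set in ultra-sparse random graphs. arXiv:2406.18429.
\bibitem{MS} A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910.
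\bibitem{MOSW} A. Musipatla, R. O'Donnell, T. Schramm and X. Wu. The SDP value of random 2CSPs. arXiv:2108.01038.
\bibitem{PX} A. Potechin and J. Xu. Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064.
\bibitem{Wo} N. Wormald. Models of random regular graphs. \emph{Surveys in Combinatorics}, 1999.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We use the local resampling of~\cite{BHY} at a constant depth $L\ge2$. Let $K=dq^L$. In both appendices $C$ is independent of $L$, while $C_L$, $o(1)$ and $\lesssim$ may depend on it.

Choose a uniform vertex $o$ of $G$ and independent uniform arcs $c_\alpha=(k_\alpha,l_\alpha)$ for $1\le\alpha\le K$. Let $B$ be the ball of radius $L$ about $o$. If $B$ induces a tree, there are $K$ boundary arcs $(i_\alpha,j_\alpha)$ with $i_\alpha\notin B$ and $j_\alpha\in B$. Number them in a uniformly random order. Let $S$ consist of $B$ and the endpoints of all these arcs. For any nonnegative function on the vertices, its expected sum over $S$, given $G$, is at most $C_L$ times its average.

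Call this configuration \emph{generic} if $G\in\cG$ and the $r$-neighborhood of $S$ induces a forest in which $o,c_1,\dots,c_K$ lie in different components. Exploring this neighborhood in the configuration model exposes $n^{o(1)}$ edges. So the configuration fails to be generic with probability $\lesssim1/n$.

In a generic configuration, replace the edges $i_\alpha j_\alpha$ and $k_\alpha l_\alpha$ by $k_\alpha j_\alpha$ and $i_\alpha l_\alpha$, for every $\alpha$. This gives a configuration with graph $G'$, root $o$, boundary arcs $c'_\alpha=(k_\alpha,j_\alpha)$ and free arcs $(i_\alpha,l_\alpha)$. It has the same probability, and repeating the operation undoes it. Let $\mathcal A$ be the event that both configurations are generic. Then $\Pr[\mathcal A^c]\lesssim1/n$, and the operation is a measure-preserving involution on $\mathcal A$.

On $\mathcal A$, the arc $c'_\alpha$ replaces $c_\alpha$. By Theorem~\ref{thm:input}(c), both $\tilde y_{c_\alpha}$ and $\tilde y'_{c'_\alpha}$ are $o(1)$ on $S$.

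For $v$ within distance $2$ of $o$, let $\mathbf g_v$ be the vector equal to $g(\dist(v,\cdot))$ on $B$ and zero elsewhere. Put $b_{v\alpha}=-w\,\mathbf g_v(j_\alpha)$, so that $|b_{v\alpha}|\le CK^{-1/2}$. These coefficients do not depend on the $c_\alpha$. The resolvent equation on the tree gives $(H'+z)\mathbf g_v=e_v+\sum_\alpha\mathbf g_v(j_\alpha)h_{c'_\alpha}$. With Lemma~\ref{lem:switch},
\begin{equation}\label{eq:ball}
R'e_v=\mathbf g_v+\sum_\alpha b_{v\alpha}y'_{c'_\alpha}
=\mathbf g_v+\sum_\alpha b_{v\alpha}y_{c_\alpha}-\sum_\alpha b_{v\alpha}R'\Delta\tilde y_{c_\alpha}.
\end{equation}
Apply the first equality to $R'e_o$, and again inside $y'_{c'_\alpha}(v)=h_{c'_\alpha}^TR'e_v/w$. This gives
\begin{equation}\label{eq:ball2}
R'_{ov}-g(\dist(o,v))=\frac1w\sum_{\alpha,\beta}b_{o\alpha}b_{v\beta}Y'_{c'_\beta c'_\alpha}.
\end{equation}

Fix small $\eps,\nu>0$, let $u=n^\eps\Psi\le1$, and define
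\[
\phi(x)=\int_0^{|x|^2/u^2}\min(y^{1/\eps},y^\nu)\,dy .
\]
This is a convex function of $|x|^2$. It satisfies $\phi(2x)\le C\phi(x)$, and $\phi(\theta x)\le\theta^{2+2\nu}\phi(x)$ for $0\le\theta\le1$. For independent $Z_\alpha$, Burkholder's form of Rosenthal's inequality~\cite[Theorem 21.1]{Bu}, applied to the centered real and imaginary parts, gives
\begin{equation}\label{eq:rosenthal}
\E\phi\Big(\sum Z_\alpha\Big)\le C\Big[\phi\Big(\sum\E Z_\alpha\Big)+\phi\Big(\big(\textstyle\sum\E|Z_\alpha|^2\big)^{1/2}\Big)+\sum\E\phi(Z_\alpha)\Big].
\end{equation}
Put $M_0=\E\phi(\zeta(o))$, $M_1=\E\phi(R_{ox})$ and $M_*=n^{-1}u^{-2-2\nu}$. By~\eqref{eq:entries}, an event of probability $\lesssim1/n$ contributes $\lesssim M_*$ to either expectation. Also $\phi(n^{o(1)}\Psi)\le1/n\le M_*$.

\emph{Bounding $M_1$.} On $\mathcal A$, if $x\notin B$, then~\eqref{eq:ball} gives
\[
|R'_{ox}|\le\Big|\sum_\alpha b_{o\alpha}y_{c_\alpha}(x)\Big|+o(1)\sum_{v\in S}|R'_{vx}| .
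\]
By the involution, the last term contributes $o(1)M_1$. For the first term, drop the restriction to $\mathcal A$ and condition on everything except the $c_\alpha$. The $y_{c_\alpha}(x)$ are then independent. Their mean is $O(1/n)$, and their second moment is at most $C\|Re_x\|^2/n\lesssim\Psi^2$. By~\eqref{eq:rosenthal},
\[
M_1\le(CK^{-\nu}+o(1))M_1+n^{o(1)}M_* .
\]
Choosing $L$ large gives $M_1\lesssim M_*$.

\emph{Bounding $M_0$.} We use~\eqref{eq:ball2} for each of the at most $d^2+1$ vertices $v$. By Lemma~\ref{lem:switch},
\[
|Y'_{c'_\beta c'_\alpha}-Y_{c_\beta c_\alpha}|\le o(1)\max_S|\tilde y_{c_\beta}| .
\]
These errors contribute $o(1)(M_0+M_1)$. The terms $Y_{c_\beta c_\alpha}$ with $\alpha\ne\beta$ involve entries of $R$ at independent uniform vertices, and contribute at most $C_LM_1$.

The remaining terms $Y_{c_\alpha c_\alpha}$ have coefficients $O(1/K)$ and are conditionally independent. Their conditional mean is
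\[
\frac1{wn}\tr\big[R(1+w^2+2wA/d)\big]-1 .
\]
Since $AR=I-(2\sqrt q+z)R$, this is an affine function of $\frac1n\tr R$, and it vanishes at the tree value $m$. By~\eqref{eq:traces} its absolute value is $\lesssim1/(n\eta)\le\Psi$. Apply~\eqref{eq:rosenthal}, using Jensen's inequality for its middle term and the bound $\E\phi(Y_{c_\alpha c_\alpha})\le CM_0$. We obtain
\[
M_0\le(C/K+o(1))M_0+C_LM_1+n^{o(1)}M_* .
\]
So $M_0\lesssim M_*$ as well.

Finally, $|x|^2\le Cu^2\phi(x)$ for $|x|>u$, and $u^2M_*\le n^{-1+\nu}$ because $u\ge n^{-1/2}$. As $\nu$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:W}}

Here $z=\eta=n^{-2/5}$, so $\Psi=\eta$. Set $D=W=0$ off $\cG_1$. By~\eqref{eq:traces},
\[
\|W\|_F^2\le\sigma^2\tr R^4\le C\sigma^2n\eta^{-5/2}=C\sigma^2n^2,
\]
which gives the first bound.

For the second, resample as in Appendix~\ref{app:tail}. Let $\mathcal A_1$ be the part of $\mathcal A$ where $G,G'\in\cG_1$. It is invariant under the involution, and $\Pr[\mathcal A_1^c]\lesssim\sqrt\eta$. Call a variable \emph{negligible} if, on $\mathcal A_1$, its absolute value is $\lesssim1$ and has mean $\lesssim\sqrt\eta$. The pointwise bound will always follow from~\eqref{eq:entries} and $\|D\|,\|D'\|\le\sigma\le\sqrt\eta$. The same facts give $|W_{xy}|\lesssim1$.

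We first show that the minimizer is stable. Add the first-order optimality conditions for $D$ and $D'$, each in the direction of the other. Since $(s-s')\tr(D-D')\ge0$,
\[
\|D-D'\|_F^2\le\langle X-X',D-D'\rangle=\langle X-X',\Omega-\Omega'\rangle+\langle X-X',\Delta\rangle .
\]
The first term on the right is at most zero, because $-X$ is the gradient of the convex function $t\tr\Omega^{-1}$. The second is at most $C_L\sum_{x\in S}(X_{xx}+X'_{xx})$. By Lemma~\ref{lem:apriori}, $\E[\|D-D'\|_F^2;\mathcal A_1]\le C_L$.

Now let $\dist(o,v)\le1$. Splitting the sum according to the size of $R'_{vx}$,
\[
\sum_x(R'_{vx})^2|D'_{xx}-D_{xx}|\le2\sigma\sum_{x:\,|R'_{vx}|>\eta^{3/4}}(R'_{vx})^2+\eta^{3/4}\|R'e_v\|\,\|D'-D\|_F .
\]
The first term has mean $\lesssim\sigma$ by Lemma~\ref{lem:tail}. The second has mean $\lesssim\sqrt\eta$ by~\eqref{eq:entries}. Since this also applies with $o$ in place of $v$, the entry $W'_{ov}$ differs negligibly from $(R'e_o)^TD(R'e_v)$.

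Expand both vectors by~\eqref{eq:ball}. Three kinds of terms are negligible.
\begin{itemize}
\item A term containing $\mathbf g_o$ or $\mathbf g_v$ is $\lesssim\sigma$, since these vectors have bounded support.
\item A term containing $R'\Delta\tilde y_{c_\alpha}$ is $\lesssim\sigma\eta^{-1/2}\max_S|\tilde y_{c_\alpha}|$. This has mean $\lesssim\Psi$ by Lemma~\ref{lem:tail}.
\item A term $y_{c_\alpha}^TDy_{c_\beta}=h_{c_\alpha}^TWh_{c_\beta}/w^2$ with $\alpha\ne\beta$ is covered by the first bound of the lemma.
\end{itemize}
What remains is $w^{-2}\sum_\alpha b_{o\alpha}b_{v\alpha}\,h_{c_\alpha}^TWh_{c_\alpha}$. Given $G$, each $h_{c_\alpha}^TWh_{c_\alpha}$ has mean $\frac1n\tr[W(1+w^2+2wA/d)]$. This is $O(\sqrt\eta)$ by Lemma~\ref{lem:apriori}(a), because
\[
\tr(WA)=\tr(DR)-(2\sqrt q+\eta)\tr W\qquad\text{and}\qquad|\tr(DR)|\le Cn\sigma .
\]
So, up to a negligible error, $W'_{ov}$ is a sum of $K$ conditionally independent centered copies of $h_c^TWh_c$, with coefficients $O(1/K)$.

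Fix $1<p<2$, and let $N_p=\E\max_{v:\,\dist(o,v)\le1}|W_{ov}|^p$. Negligible terms and the event $\mathcal A_1^c$ contribute $\lesssim\sqrt\eta$ to $N_p$. The von Bahr--Esseen inequality~\cite{vBE} states that $\E|\sum Z_\alpha|^p\le2\sum\E|Z_\alpha|^p$ for independent centered variables. Dropping the restriction to $\mathcal A_1$ and applying it conditionally,
\[
N_p\le CK^{1-p}N_p+n^{o(1)}\sqrt\eta .
\]
For large $L$ this gives $N_p\lesssim\sqrt\eta$. Hence $\E\max_v|W_{ov}|\lesssim\eta^{1/(2p)}$. As $p>1$ is arbitrary, the lemma follows. \qed

\end{document}
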